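# Distributed Pareto Optimization via Nonlinear Diffusion Strategies: An Exact Threshold for a Unique Fixed Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider diffusion strategies in which an agent merges the estimates of its neighbors by a general rule instead of a weighted average. Chen and Sayed showed that, with weighted averages and strongly convex costs, the constant step-size recursion is a contraction on every network, whatever the condition number $\kappa$. We determine how far this result extends. For every family of rules that fix the origin and commute with translations, with no continuity assumed, we give a formula for a critical condition number $\kappa^\star$. Below $\kappa^\star$, the recursion is a contraction on every directed network for small step-sizes. Above $\kappa^\star$, there is one strongly connected directed network on which, for every small step-size, suitable quadratic costs produce two well-separated fixed points. In dimension $M\ge2$, the threshold is infinite for weighted averages and at most $3+2\sqrt2$ for every other rule. It is at most $(\sqrt M+1)/(\sqrt M-1)$ for rules of bounded influence, and coordinate-wise trimmed means attain this value. It equals one for nonlinear rules that commute with rotations. For $M\ge3$, every rule other than a weighted average loses either uniqueness or Pareto optimality. In these counterexamples an agent's own estimate enters with a fixed weight. An extension covers rules, such as medians, that take this estimate as an input and saturate when it is far away.

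## I. Introduction

We consider a network of $N$ agents that have to agree on a vector $w\in\mathbb R^M$. Agent $k$ holds a strongly convex cost $J_k(w)$ with its own minimizer $w_k^o$. Since these minimizers differ, the natural targets are the Pareto optimal vectors, at which no cost can be lowered unless another is raised.

In a diffusion strategy, each agent alternates between a gradient step and a weighted average over its neighborhood. Chen and Sayed [1] analyzed such strategies at constant step-sizes. Their Theorem 1 shows that the recursion is a contraction in the block maximum norm, and hence has a unique fixed point. It requires nothing of the graph or of the condition number. Their Theorems 2 and 3 build on this fact. Under further assumptions, the noisy iterates stay near the fixed point, and the fixed point approaches a Pareto optimal vector as the step-sizes shrink. The bias and the contraction argument were later refined in [2], [3], still for weighted averages.

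A weighted average can be moved arbitrarily far by one faulty neighbor. For this reason, much subsequent work replaces it by a trimmed mean, a median, or a selection rule [4]–[8]. The closest earlier result known to us is due to Kuwaranancharoen and Sundaram [9]. They prove geometric convergence to a ball at constant step-size, for rules that satisfy a contraction-type inequality about a fixed center. For systems with a central server, it is known that heterogeneity limits the tolerable fraction of faults [10], and that robust aggregation can destroy the co-coercivity of the averaged gradient [11]. These results do not tell us for which rules a network still forgets its initial condition.

In this paper, we answer that question for all rules that commute with translations, when the network may be any directed graph. We assign to each family of rules a number $\rho\in[0,1]$ and set $\kappa^\star=(1+\rho)/(1-\rho)$. The main results are as follows.

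1. If $\kappa<\kappa^\star$, the recursion is a contraction on every network for an explicit range of step-sizes (Theorem 1). The case $\rho=1$ recovers the contraction in [1].
2. If $\kappa>\kappa^\star$, one network admits two fixed points at every small step-size, for suitably chosen costs (Theorem 2). Their distance is at least a fixed fraction of the spread of the individual minimizers. For continuous rules, both can be made attracting.
3. For $M\ge2$, the threshold never lies strictly between $3+2\sqrt2\approx5.83$ and infinity, and it is infinite only for weighted averages (Theorem 3).
4. For $M\ge3$ and any $\kappa>1$, no other rule retains both a unique fixed point and a Pareto optimal limit (Theorem 4).

Thus, within this class of rules, the weighted averages of [1] are forced by the conclusions of [1]. The counterexamples are directed networks in which an agent's own estimate enters with a fixed weight. Theorem 5 removes the second restriction for rules that saturate in that estimate. We do not decide the borderline case $\kappa=\kappa^\star$.

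Several ingredients are classical. The link between monotonicity and nonexpansiveness in the maximum norm is due to Crandall and Tartar [12]. Our invariant norm is modeled on the construction of Rota and Strang [13], and the use of extreme points as common eigenvectors comes from the theory of $M$-structure [14]. Converse theorems for maximum-norm contractions go back to Chazan and Miranker [15]. Coordinate-wise rules, and the special role of the plane, also arise in strategy-proof location theory under different hypotheses [16], [17].

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean norm and the matrix norm it induces. For $x=(x_1,\dots,x_n)\in(\mathbb R^M)^n$ and $c\in\mathbb R^M$, we write $x+c=(x_1+c,\dots,x_n+c)$. For an ordered list $\mathcal N$ of agents, $\psi_{\mathcal N}$ is the corresponding tuple of vectors $\psi_l$.

## II. Nonlinear Diffusion Strategies

**Definition 1 (Combination Rule).** A *rule* with $n\ge1$ inputs is a map $F:(\mathbb R^M)^n\to\mathbb R^M$ such that
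$$F(0)=0,\qquad F(x+c)=F(x)+c\quad\text{for all }x,c. \tag{1}$$
It is a *weighted average* if $F(x)=\sum_j\alpha_jx_j$ with constant scalars $\alpha_j\ge0$ that add up to one.

Condition (1) says that the rule does not depend on the choice of origin. We assume no continuity or symmetry.

Fix a nonempty family $\mathcal F$ of rules, which may have different numbers of inputs. A *network* assigns to each agent $k$ a rule $F_k\in\mathcal F$ and an ordered list $\mathcal N_k$ of distinct agents, one for each input. The list may contain $k$. The graph of the network has an edge from $l$ to $k$ when $l\in\mathcal N_k$. The adapt-then-combine recursion is
$$
\begin{aligned}
\psi_{k,i}&=w_{k,i-1}-\mu_k\nabla J_k(w_{k,i-1}),\\
w_{k,i}&=a_k\psi_{k,i}+(1-a_k)F_k(\psi_{\mathcal N_k,i}),
\end{aligned}\tag{2}
$$
where $\mu_k>0$ is a step-size and $a_k\in[0,1]$ is a self-weight.

When $\mathcal F$ consists of all weighted averages, (2) is the adapt-then-combine strategy of [1] with an arbitrary left-stochastic matrix. When $F_k$ is a coordinate-wise trimmed mean, the second line is the trim-then-average step of [4], [5].

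## III. Performance Analysis

### A. Modeling Assumptions

Gradients are exact and all agents follow (2). The counterexamples therefore need neither noise nor an adversary.

**Assumption 1 (Bounded Hessian).** Each $J_k$ is twice continuously differentiable, and
$$\lambda_{\min}I\le\nabla^2J_k(w)\le\lambda_{\max}I$$
for all $w$, where $0<\lambda_{\min}\le\lambda_{\max}$.

We write
$$\kappa=\frac{\lambda_{\max}}{\lambda_{\min}},\qquad \bar\lambda=\frac{\lambda_{\max}+\lambda_{\min}}2,\qquad q=\frac{\kappa-1}{\kappa+1}.$$
The Hessian bounds are then equivalent to $\|\nabla^2J_k(w)-\bar\lambda I\|\le q\bar\lambda$.

### B. Monotone Directions

**Definition 2 (Monotone Direction).** A unit vector $u$ is a *monotone direction* of $\mathcal F$ if
$$u^T[F(y)-F(x)]\le\max_j u^T(y_j-x_j) \tag{3}$$
for all $F\in\mathcal F$ and all $x,y$. The set of these directions is denoted by $\mathcal D$.

The set $\mathcal D$ is closed. Exchanging $x$ and $y$ shows that $\mathcal D=-\mathcal D$.

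**Definition 3 (Critical Condition Number).** Let $\|v\|_{\mathcal D}=\max_{u\in\mathcal D}u^Tv$, with value zero if $\mathcal D$ is empty, and let
$$\boxed{\ \rho=\min_{\|v\|=1}\|v\|_{\mathcal D},\qquad \kappa^\star=\frac{1+\rho}{1-\rho}\in[1,\infty]\ } \tag{4}$$

Geometrically, $\rho$ is the radius of the largest centered ball inside the convex hull of $\mathcal D$. Note that $\kappa<\kappa^\star$ means $q<\rho$, and $\kappa>\kappa^\star$ means $q>\rho$.

By a *Jacobian* we mean the tuple $(B_1,\dots,B_n)$ of $M\times M$ partial derivatives of some $F\in\mathcal F$ at a point where $F$ is differentiable. By (1), every Jacobian satisfies $\sum_jB_j=I$. The following properties are proved in Appendix A.

**Lemma 1 (Useful Properties).**

1. *(Scalar form)* A unit vector $u$ belongs to $\mathcal D$ if and only if every rule satisfies $u^TF(x)=f_u(u^Tx_1,\dots,u^Tx_n)$ for some function $f_u$ that is nondecreasing in each argument.
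2. *(Nonexpansiveness)* If $\rho>0$, then $\|\cdot\|_{\mathcal D}$ is a norm with $\rho\|v\|\le\|v\|_{\mathcal D}\le\|v\|$, and every rule satisfies
$$\|F(y)-F(x)\|_{\mathcal D}\le\max_j\|y_j-x_j\|_{\mathcal D}.$$
In particular, every rule is Lipschitz.
3. *(Eigenvectors)* Suppose every rule is Lipschitz. A unit vector $u$ belongs to $\mathcal D$ if and only if every Jacobian satisfies $B_j^Tu=\alpha_ju$ for all $j$, with scalars $\alpha_j\ge0$.
4. *(Blocks)* If $\rho>0$, there is a decomposition $\mathbb R^M=U_1\oplus\dots\oplus U_b$, not necessarily orthogonal, such that $\mathcal D$ is the set of unit vectors in $U_1\cup\dots\cup U_b$. Moreover, $\rho\le1/\sqrt b$. If $\dim U_s\ge2$, then for each rule $F$ there is a weighted average $A$ with $u^TF=u^TA$ for all $u\in U_s$.

### C. Fixed-Point Analysis

Below the threshold, the argument of [1] survives once the Euclidean norm is replaced by $\|\cdot\|_{\mathcal D}$.

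**Theorem 1 (Unique Fixed Point).** *Suppose $\kappa<\kappa^\star$ and*
$$0<\mu_k<\frac{2}{\bar\lambda\,(1+q/\rho)}\quad\text{for all }k.$$
*On every network, and for all costs satisfying Assumption 1, recursion (2) is a contraction in the norm $\max_k\|w_k\|_{\mathcal D}$. Its contraction factor is at most $\max_k\gamma_k$, where*
$$\gamma_k=|1-\mu_k\bar\lambda|+\mu_k\bar\lambda q/\rho<1 .$$
*Hence it has a unique fixed point, which attracts every initial condition.*

*Proof.* For $v=w'-w$, the mean-value theorem gives $\nabla J_k(w')-\nabla J_k(w)=(\bar\lambda I+E)v$ with $\|E\|\le q\bar\lambda$. By Property 2,
$$\|(1-\mu_k\bar\lambda)v-\mu_kEv\|_{\mathcal D}\le|1-\mu_k\bar\lambda|\,\|v\|_{\mathcal D}+\mu_kq\bar\lambda\|v\|\le\gamma_k\|v\|_{\mathcal D}.$$
The same property shows that the combination step is nonexpansive. The hypotheses give $\gamma_k<1$, and Banach's theorem applies. ∎

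For $\rho=1$, the step-size bound is $2/\lambda_{\max}$ and $\gamma_k=\max\{|1-\mu_k\lambda_{\min}|,|1-\mu_k\lambda_{\max}|\}$, as in [1].

The main result is the converse. Above the threshold, uniqueness itself fails, so no better choice of norm can help.

**Theorem 2 (Two Fixed Points).** *Suppose $\kappa>\kappa^\star$, and fix a common self-weight $a\in[0,1)$. There exist constants $\mu_0,C>0$ and a strongly connected network, with rules from $\mathcal F$ and with $k\notin\mathcal N_k$ for all $k$, that have the following property.*

*For every common step-size $\mu\in(0,\mu_0)$, there are quadratic costs satisfying Assumption 1 for which (2) has two fixed points $w$ and $w'$. Their separation $\Delta=\min_k\|w_k'-w_k\|$ is positive, and*
$$\max_{k,l}\|w_k^o-w_l^o\|\le C\Delta,\qquad \max_{k,l}\big(\|w_k-w_l\|+\|w'_k-w'_l\|\big)\le C\mu\Delta. \tag{5}$$
*If the rules are continuous, the quadratic costs can be replaced by smooth costs for which, in addition, both fixed points are locally asymptotically stable.*

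The network does not depend on $\mu$, but the costs do. By (5), the agents nearly agree at each fixed point, while the two decisions differ on the scale of the whole problem. If the rules are positively homogeneous, we can replace each $J_k(w)$ by $s^2J_k(w/s)$ and normalize $\Delta$ to one.

The proof has three steps. We show that repeated combination amplifies some perturbation, we close the amplifier into a loop, and we fit costs to the loop.

For $r>0$, let $K_0(r)=\{d\in\mathbb R^M:\|d\|\le r\}$ and
$$K_{t+1}(r)=\{F(x+d)-F(x):\ F\in\mathcal F,\ x\text{ arbitrary},\ d_1,\dots,d_n\in K_t(r)\}.$$
These are the differences that $t$ layers of rules can produce from differences of size at most $r$, when every base point can be chosen freely.

**Lemma 2 (Amplification).** *If $\rho<q$, there exist $r>0$, $T\ge1$ and $e\in K_T(r)$ with $q\|e\|>r$.*

*Proof.* Suppose instead that $\|e\|\le r/q$ for all $r$, all $t$ and all $e\in K_t(r)$. The case $t=1$ shows that every rule is Lipschitz. By Rademacher's theorem, every rule is then differentiable almost everywhere.

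Let $V_0$ be the closed unit ball, and let
$$V_{t+1}=\Big\{\sum_jB_jv_j:\ (B_1,\dots,B_n)\text{ is a Jacobian},\ v_j\in V_t\Big\}.$$
These sets are symmetric about the origin. They increase with $t$ because $\sum_jB_j=I$.

For each $v\in V_t$, there are vectors $e(r)\in K_t(r)$ with $e(r)/r\to v$ as $r\to0$. This is clear for $t=0$. It passes from $t$ to $t+1$ because, at a point $x$ of differentiability,
$$F\big(x+(e_1(r),\dots,e_n(r))\big)-F(x)=\sum_jB_je_j(r)+o(r).$$
Consequently, every $V_t$ lies in the ball of radius $1/q$.

Define $h(u)=\sup\{u^Tv:v\in\bigcup_tV_t\}$. This is a norm, and for every Jacobian,
$$\|u\|\le h(u)\le\frac{\|u\|}q,\qquad \sum_jh(B_j^Tu)\le h(u). \tag{6}$$
The last inequality holds because any finitely many vectors $v_j$ lie in a common $V_t$, so that $\sum_jB_jv_j\in V_{t+1}$.

Let $u$ be an extreme point of the compact convex set $Q=\{h\le1\}$. Fix a Jacobian and put $\alpha_j=h(B_j^Tu)$. Since $u=\sum_jB_j^Tu$ and $h(u)=1$, the triangle inequality and (6) give $\sum_j\alpha_j=1$. Hence $u$ is a convex combination of the points $B_j^Tu/\alpha_j\in Q$ with $\alpha_j>0$. Extremality forces $B_j^Tu=\alpha_ju$ for every $j$. By Property 3, $u/\|u\|\in\mathcal D$.

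Now let $v$ be any unit vector. By (6), $qv\in Q$, so some extreme point $u$ of $Q$ satisfies $u^Tv\ge q$. Since $\|u\|\le1$, we obtain $\|v\|_{\mathcal D}\ge q$. Therefore $\rho\ge q$, a contradiction. ∎

**Lemma 3 (Closing the Loop).** *If $\rho<q$, there exist a strongly connected network with $k\notin\mathcal N_k$, vectors $\xi_k,\xi_k'\in\mathbb R^M$, and a vector $c\ne0$ such that the residuals*
$$\eta_k=F_k(\xi'_{\mathcal N_k})-F_k(\xi_{\mathcal N_k})-(\xi_k'-\xi_k)$$
*satisfy*
$$\|\eta_k-c\|<q\|c\|\quad\text{for all }k. \tag{7}$$

*Proof.* Take $r,T,e$ from Lemma 2. Choose an integer $R\ge2$ so large that
$$\frac rR<\frac{q\|e\|}{R+T},$$
and set $L=R+T$ and $c=e/L$. Fix any rule $F_0\in\mathcal F$, and let $n_0$ be its number of inputs.

We grow a tree from a root on level $L$ down to leaves on level $1$. Each vertex $k$ carries a label $d_k$, and its list consists of its children.

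- The root has label $e$.
- A vertex on a level $t>R$ has a label in $K_{t-R}(r)$. Write this label as $F(x+d)-F(x)$ with all entries of $d$ in $K_{t-R-1}(r)$. The vertex uses the rule $F$. Its $j$th child receives the $j$th entry of $d$ as its label, and the $j$th entry of $x$ as its value of $\xi$.
- A vertex on a level $2\le t\le R$ uses the rule $F_0$ and passes its own label to its $n_0$ children.

All values of $\xi$ not yet specified are zero. Replace the root by $n_0$ identical copies, each with the same rule and the same list. Every leaf uses $F_0$, and its list consists of these copies. The resulting graph is strongly connected, and no agent is in its own list.

For an agent on level $t$, define
$$\xi_k'=\xi_k+\min\{t/R,1\}\,d_k-tc.$$
At the roots, $\xi_k'-\xi_k=e-Lc=0$.

If $t\le R$, every input of agent $k$ changes by the same vector $(t-1)(d_k/R-c)$. This includes $t=1$, where the change is zero. By (1), $\eta_k=c-d_k/R$. Since $\|d_k\|\le r$, inequality (7) follows from the choice of $R$.

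If $t>R$, the inputs change from $x$ to $x+d-(t-1)c$. By (1), the output changes by $d_k-(t-1)c$, so $\eta_k=c$. ∎

*Proof of Theorem 2.* Use the network of Lemma 3. Given any vectors $\psi_k$, put $z_k=F_k(\psi_{\mathcal N_k})$ and
$$w_k=a\psi_k+(1-a)z_k,\qquad g_k=\frac{1-a}{\mu}(z_k-\psi_k). \tag{8}$$
Then $w_k-\mu g_k=\psi_k$. Hence $w$ is a fixed point of (2) whenever $\nabla J_k(w_k)=g_k$ for all $k$.

We apply (8) twice, with
$$\psi_k=\xi_k\qquad\text{and}\qquad\psi_k'=\xi_k'+v,\qquad v=\frac{1-a}{\mu\bar\lambda}\,c.$$
This produces $(w_k,g_k)$ and $(w_k',g_k')$. By (1), neither $w_k$ nor $w_k'-v$ depends on $\mu$, and $g_k'-g_k=(1-a)\eta_k/\mu$.

Let $\delta_k=w_k'-w_k$ and $y_k=g_k'-g_k-\bar\lambda\delta_k$. As $\mu\to0$,
$$\frac{\mu\,y_k}{1-a}\to\eta_k-c,\qquad \frac{\mu\bar\lambda\,\delta_k}{1-a}\to c .$$
By (7), for all sufficiently small $\mu$ we have $\|y_k\|<q\bar\lambda\|\delta_k\|$ for every $k$.

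There is a symmetric matrix $E_k$ with $E_k\delta_k=y_k$ and $\|E_k\|=\|y_k\|/\|\delta_k\|$. Indeed, a suitable multiple of a reflection or of the identity has these properties. Define
$$J_k(x)=g_k^T(x-w_k)+\tfrac12(x-w_k)^T(\bar\lambda I+E_k)(x-w_k). \tag{9}$$
This cost satisfies Assumption 1, and its gradients at $w_k$ and $w_k'$ are $g_k$ and $g_k'$. Therefore both $w$ and $w'$ are fixed points.

Finally, $\Delta=\|v\|+O(1)$ is of exact order $1/\mu$. The disagreement within each fixed point does not depend on $\mu$, and strong convexity gives
$$\|w_k^o-w_k\|\le\|g_k\|/\lambda_{\min}=O(1/\mu).$$
These facts prove (5). The stability assertion is proved in Appendix B. ∎

### D. The Possible Values of the Threshold

A rule has *bounded influence* if it is bounded on the tuples with at most one nonzero entry. This is a minimal requirement for tolerating one faulty neighbor. A family is *rotation invariant* if it contains $x\mapsto O^TF(Ox_1,\dots,Ox_n)$ for each of its rules $F$ and each rotation $O$.

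**Theorem 3 (Rigidity).** *Let $M\ge2$.*

*(a) If every rule in $\mathcal F$ is a weighted average, then $\kappa^\star=\infty$. Otherwise,*
$$\boxed{\ \kappa^\star\le3+2\sqrt2\ }$$

*(b) If some rule has bounded influence, then*
$$\boxed{\ \kappa^\star\le\frac{\sqrt M+1}{\sqrt M-1}\ } \tag{10}$$

*(c) Suppose every rule acts on each coordinate separately through a nondecreasing function. Suppose also that, for each coordinate, at least one of these functions is not a weighted average. Then $\kappa^\star$ equals the right-hand side of (10).*

*(d) If some rule is not Lipschitz, then $\kappa^\star=1$. The same holds if $\mathcal F$ is rotation invariant and contains a rule that is not a weighted average.*

*Proof.* (a) For weighted averages, $\mathcal D$ is the whole unit sphere and $\rho=1$. For any other family, either $\rho=0$ or Property 4 applies. In the second case, $b=1$ would make every rule a weighted average. Hence $b\ge2$ and $\rho\le1/\sqrt2$.

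(b) We may assume $\rho>0$. On a block of dimension at least two, the rule would act as a weighted average, and an input with positive weight would have unbounded influence. Therefore $b=M$ and $\rho\le1/\sqrt M$.

(c) By Property 1, the coordinate vectors belong to $\mathcal D$, so $\rho\ge1/\sqrt M$. By Property 4, none of them lies in a block of dimension at least two. Hence $b=M$ and $\rho=1/\sqrt M$.

(d) The first claim follows from Property 2. For the second, $\mathcal D$ is invariant under rotations, so it is either empty or the whole sphere. Part (a) excludes the whole sphere. ∎

The bound in (a) does not improve when a rule is close to a weighted average. Any departure, however small, is amplified by a sufficiently deep network.

### E. Bias Analysis

Theorem 3 leaves room for other rules when $\kappa$ is close to one. In dimension three or more, those rules miss the Pareto set.

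**Theorem 4 (Bias at Small Step-Sizes).** *Let $M\ge3$ and $a\in[0,1)$. Let $\mathcal F=\{F\}$, where $F$ has $n$ inputs and is not a weighted average. Then at least one of the following holds.*

*(i) $\kappa^\star=1$, so that Theorem 2 applies for every $\kappa>1$.*

*(ii) There exist $c_0,\mu_0>0$ and a strongly connected network of $2n$ agents with the following property. For every $\mu\in(0,\mu_0)$, there are costs $\frac{\lambda_{\min}}2\|w-w_k^o\|^2$, with minimizers not all equal, for which (2) converges from every initial condition to one fixed point. At this point, every agent is at distance at least $c_0\max_{k,l}\|w_k^o-w_l^o\|$ from the Pareto set.*

*Proof.* Suppose (i) fails, so that $\rho>0$. We first show that $F(x)$ lies outside the convex hull of $x_1,\dots,x_n$ for some $x$.

Choose a basis $u_1,\dots,u_M$ from $\mathcal D$, and use the numbers $u_m^Tv$ as the coordinates of a vector $v$. By Property 1, $F$ acts on these coordinates through functions $f_1,\dots,f_M$. If $F(x)$ were always in the convex hull, then $F$ would preserve every linear subspace. Fix $m\ge3$ and take the subspace in which coordinate $m$ is the sum of the first two coordinates. This gives
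$$f_m(s+t)=f_1(s)+f_2(t)\quad\text{for all }s,t\in\mathbb R^n.$$
Setting $s=0$ or $t=0$ shows that all the functions $f_1,\dots,f_M$ coincide and are additive. They are also continuous and nondecreasing. With (1), this makes $F$ a weighted average, a contradiction.

Fix such an $x$ and put $\psi_j=x_j-F(x)$. The convex hull of the $\psi_j$ is at some distance $\epsilon>0$ from the origin. Form two groups of $n$ agents, and let each agent list the opposite group in order. Assign $\psi_j$ to the $j$th agent of both groups.

In (8) we then have $z_j=0$ and $w_j=a\psi_j$. This is a fixed point when
$$w_j^o=\tau\psi_j,\qquad \tau=a+\frac{1-a}{\mu\lambda_{\min}}.$$
For small $\mu$ it attracts every initial condition, by Theorem 1 applied with condition number one.

The Pareto set lies in the convex hull of the $w_j^o$, because projection onto this hull lowers every cost. Each agent is therefore at distance at least $\tau\epsilon-\max_j\|\psi_j\|$ from the Pareto set. The spread of the minimizers is a fixed positive multiple of $\tau$, and $\tau\to\infty$ as $\mu\to0$. This proves (ii). ∎

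The restriction $M\ge3$ is necessary. Let $f$ be a scalar trimmed mean that discards equally many values at each end. For all real $\alpha,\beta$,
$$\alpha f(s)+\beta f(t)=f(\alpha s)-f(-\beta t)\le\max_j(\alpha s_j+\beta t_j).$$
Hence the coordinate-wise trimmed mean in the plane stays in the convex hull of its inputs. For the costs in (ii) and small $\mu$, the recursion then preserves the convex hull of the minimizers, which is the Pareto set. Since $\kappa^\star>1$ for this rule, both alternatives fail.

## IV. Application to Robust Combination Rules

Theorem 3 gives the following values for $M\ge2$.

| Rule | $\kappa^\star$ |
|---|---|
| Weighted average | $\infty$ |
| Median of $n\ge3$ inputs on one coordinate, mean on the others | $3+2\sqrt2$ |
| Two different weighted averages on complementary sets of coordinates | $3+2\sqrt2$ |
| Coordinate-wise median or trimmed mean, $n\ge3$ | $(\sqrt M+1)/(\sqrt M-1)$ |
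| Geometric median [6], $n\ge3$ odd | $1$ |
| Krum [7], ties broken by index | $1$ |

In the second and third rows, $\mathcal D$ contains the unit vectors of two orthogonal complementary subspaces. Hence $\rho\ge1/\sqrt2$, and the bound in Theorem 3(a) is attained. The third row shows that even a linear rule can fail when its weights depend on the coordinate.

By (10), coordinate-wise trimming has the largest threshold among all rules of bounded influence. This threshold does not depend on the fraction of inputs discarded. For $M=100$, it is only $11/9$.

The amplification in Lemma 2 is easy to see for the coordinate-wise median in the plane. The points $(0,10)$, $(10,0)$ and $(-10,-10)$ have median $(0,0)$. Moving the first by $(1,0)$ and the second by $(0,1)$ moves the median by $(1,1)$. Thus $T=1$ suffices whenever $q>1/\sqrt2$.

Many implementations place the agent's own estimate among the inputs of the rule:
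$$w_{k,i}=\widehat F(\psi_{k,i},\psi_{\mathcal N_k,i}),\qquad k\notin\mathcal N_k. \tag{11}$$
Theorem 1 already covers (11), since lists may contain $k$. The networks in Theorem 2 are not of this form, but they can be adapted when the rule saturates.

**Theorem 5 (Own Estimate as an Input).** *Let $\widehat F$ be a rule with $n+1\ge2$ inputs, and let $P=-P$ be a nonempty open cone in $\mathbb R^M\setminus\{0\}$. Suppose that, for each $p\in P$ and each $x$, the limit*
$$F^p(x)=\lim_{s\to\infty}\widehat F(x_0+sp,\,x)$$
*exists for every $x_0$ and does not depend on $x_0$. Let $\mathcal F=\{F^p-F^p(0):p\in P\}$.*

*If $\kappa>\kappa^\star(\mathcal F)$, there is a strongly connected network on which the strategy with combination step (11) has the following property. For every sufficiently small common step-size, some quadratic costs satisfying Assumption 1 produce two distinct fixed points that satisfy (5), with $C$ independent of the step-size.*

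*Proof.* Each $F^p$ commutes with translations, so $\mathcal F$ is a family of rules. Apply Lemma 3, and let $p_k$ be the direction associated with the rule of agent $k$.

We define shifts $\zeta_k$ from the top of the tree downward. The roots receive $\zeta_k=0$. All children of a vertex $k$ receive $\zeta_k-\theta_kp_k$, where $\theta_k=1$ above level $2$. On level $2$, choose $\theta_k$ so large that $\zeta_k-\theta_kp_k\in P$. This is possible because $P$ is an open cone containing $-p_k$.

For each leaf, redefine $p_k=\zeta_k$. Its residual is unchanged, since its inputs are the same under $\xi$ and $\xi'$. Now $\zeta$ is constant on each list $\mathcal N_k$, and $\zeta_k$ exceeds this constant by a positive multiple of $p_k$.

Add $s\zeta_k$ to both $\xi_k$ and $\xi_k'$. By (1) and the definition of $F^p$, the residuals computed with $\widehat F$ tend to $\eta_k$ as $s\to\infty$. Inequality (7) is strict, so it holds for some finite $s$. Fix this $s$ and repeat the proof of Theorem 2 with $a=0$ and $z_k=\widehat F(\psi_k,\psi_{\mathcal N_k})$. ∎

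We give two examples, both with $M\ge2$.

*Coordinate-wise trimmed mean or median.* Suppose at least one value is discarded at each end. Let $P$ consist of the vectors with no zero coordinate. Each $F^p$ acts coordinate-wise through nondecreasing functions. None of these is a weighted average, since each ignores a single outlier on the side opposite to $p$. Theorems 1, 3(c) and 5 show that the threshold for (11) is again exactly $(\sqrt M+1)/(\sqrt M-1)$.

*Geometric median of $n+1$ points, with $n\ge4$ even.* Let $P=\mathbb R^M\setminus\{0\}$. After subtracting a constant, the objective converges locally uniformly as $s\to\infty$ to the coercive convex function
$$\sum_{j=1}^n\|z-x_j\|-\frac{p^Tz}{\|p\|}.$$
This function has a unique minimizer. A segment of minimizers would force all $x_j$ onto its line. At a generic point of that segment, the gradient would be an even multiple of a unit vector minus $p/\|p\|$, which is nonzero. The minimizers therefore converge, and their limit is $F^p(x)$.

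The family $\mathcal F$ is rotation invariant. Its rules vanish on tuples with one nonzero entry, because $n-1>2$, so they are not weighted averages. By Theorems 3(d) and 5, uniqueness fails for every $\kappa>1$.

## V. Conclusion

We found the critical condition number at which diffusion with a given family of translation-commuting rules ceases to have a unique fixed point on all directed networks. In dimension at least two, only weighted averages retain this property beyond $\kappa=3+2\sqrt2$. Bounded influence lowers the limit to $(\sqrt M+1)/(\sqrt M-1)$.

Condition (1) cannot be dropped: averaging followed by projection onto a closed convex set is nonexpansive and works for every $\kappa$. Our converse does not cover the restriction to undirected graphs, or rules centered on the agent's own estimate such as clipped gossip [18]. It also gives no general bound on the size of the network.

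## Appendix A: Properties of the Monotone Directions

*Property 1.* Let $u\in\mathcal D$. If $u^Ty_j\le u^Tx_j$ for all $j$, then (3) gives $u^TF(y)\le u^TF(x)$. Hence $u^TF$ is a nondecreasing function of the numbers $u^Tx_j$. Conversely, suppose it is such a function, and let $s=\max_ju^T(y_j-x_j)$. Then
$$u^TF(y)\le u^TF(x+su)=u^TF(x)+s.$$

*Property 2.* The norm inequalities follow from (4). Maximizing (3) over $u\in\mathcal D$ gives nonexpansiveness.

*Property 3.* Let $u\in\mathcal D$. By Property 1, $u^TF$ is unchanged when $x_j$ moves orthogonally to $u$, and it does not decrease when $x_j$ moves along $u$. Thus $B_j^Tu=\alpha_ju$ with $\alpha_j\ge0$.

Conversely, suppose these identities hold for every Jacobian. Then $\sum_j\alpha_j=1$, because $\sum_jB_j=I$. Convolve a rule $F$ with a smooth, compactly supported probability density. Since $F$ is Lipschitz, the derivatives of the smoothed map are averages of Jacobians, so they satisfy identities of the same form. Integration along the segment from $x$ to $y$ gives (3) for the smoothed map. Letting the support shrink gives (3) for $F$.

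*Property 4.* By Properties 2 and 3, each $u\in\mathcal D$ is a common eigenvector of all the matrices $B_j^T$ that occur in Jacobians. Let $U_1,\dots,U_b$ be the distinct common eigenspaces that meet $\mathcal D$. They are linearly independent, since they belong to distinct systems of eigenvalues. They span $\mathbb R^M$, since $\rho>0$. The eigenvalues on each $U_s$ are nonnegative, so every unit vector in $U_s$ belongs to $\mathcal D$.

For each $s$, choose a unit vector $v_s$ orthogonal to all the other blocks. The average of $\|\sum_s\pm v_s\|^2$ over all signs is $b$. Some choice of signs therefore gives a vector $v$ with $\|v\|\ge\sqrt b$. For $u\in\mathcal D\cap U_s$, we have $|u^Tv|=|u^Tv_s|\le1$. Hence $\rho\le1/\sqrt b$.

Finally, let $u,u'$ be orthonormal vectors in the same block. Then $(u+u')/\sqrt2\in\mathcal D$. Apply Property 1 to the inputs $x_j=\sigma_ju+\tau_ju'$. For some function $\phi$, we obtain
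$$f_u(\sigma)+f_{u'}(\tau)=\phi(\sigma+\tau)\quad\text{for all }\sigma,\tau\in\mathbb R^n.$$
Since $f_u(0)=f_{u'}(0)=0$, the three functions coincide and are additive. Being continuous, they are linear. Their weights are nonnegative by monotonicity and add up to one by (1). Applying this to each pair in an orthonormal basis of the block completes the proof. ∎

## Appendix B: Stability of the Two Fixed Points

We first modify (9) so that its Hessian equals $\bar\lambda I$ near $w_k$ and near $w_k'$. Let $o_1,\dots,o_M$ be orthonormal eigenvectors of $E_k$, with eigenvalues $\nu_m$. Recall that $|\nu_m|<q\bar\lambda$.

If $o_m^T\delta_k=0$, set $\varphi_m=0$. Otherwise, choose a smooth function $\varphi_m$ with $\varphi_m'(0)=0$ and $|\varphi_m''|\le q\bar\lambda$. We require $\varphi_m''$ to be compactly supported in the open interval between $0$ and $o_m^T\delta_k$, and to have average $\nu_m$ over that interval. Define
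$$J_k(x)=g_k^T(x-w_k)+\frac{\bar\lambda}2\|x-w_k\|^2+\sum_m\varphi_m\big(o_m^T(x-w_k)\big).$$
This cost satisfies Assumption 1. It has the same gradients as (9) at $w_k$ and $w_k'$, and its Hessian is $\bar\lambda I$ near both points. The two fixed points and the bounds (5) are therefore preserved.

Assume $\mu_0\le1/\bar\lambda$ and put $\gamma=1-\mu\bar\lambda\in(0,1)$. Consider either fixed point. Let $\psi_k$ be its intermediate estimates, and let $\tilde w_{k,i}$ be the deviation of agent $k$ from it at time $i$. While the deviations are small,
$$\tilde w_{k,i}=a\gamma\tilde w_{k,i-1}+(1-a)\big[F_k(\psi_{\mathcal N_k}+\gamma\tilde w_{\mathcal N_k,i-1})-F_k(\psi_{\mathcal N_k})\big]. \tag{12}$$

Let $\omega(s)$ be the supremum of $\|F_k(\psi_{\mathcal N_k}+d)-F_k(\psi_{\mathcal N_k})\|$ over all $k$ and all $d$ with $\max_j\|d_j\|\le s$. By continuity, $\omega(s)\to0$ as $s\to0$. Let $s_{t,i}$ be the diameter of the set of deviations on level $t$ at time $i$, and write $s_{0,i}=s_{L,i}$. Let $\beta_i=\max_k\|\tilde w_{k,i}\|$.

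Suppose $k$ is on level $t$, and let $l$ be any agent on the preceding level, where level $L$ precedes level $1$. By (1), the bracket in (12) is within $\omega(s_{t-1,i-1})$ of $\gamma\tilde w_{l,i-1}$. On level $L$ the brackets are identical, since the roots share one rule and one list. Therefore,
$$
\begin{aligned}
s_{L,i}&\le\gamma s_{L,i-1},\\
s_{t,i}&\le\gamma s_{t,i-1}+2\omega(s_{t-1,i-1}),\qquad 1\le t<L,\\
\beta_i&\le\gamma\beta_{i-1}+\omega\big(\max_ts_{t,i-1}\big).
\end{aligned}
$$

A nonnegative sequence with $x_i\le\gamma x_{i-1}+\epsilon_i$ and $\epsilon_i\ge0$ is bounded by $x_0+\sup_i\epsilon_i/(1-\gamma)$. It tends to zero if $\epsilon_i$ does. Apply this fact successively to $s_L,s_1,\dots,s_{L-1}$ and $\beta$. We obtain a bound on $\beta_i$, uniform in time, that tends to zero with $\beta_0$. For small $\beta_0$, the iterates therefore never leave the region where (12) holds, and $\beta_i\to0$. This proves local asymptotic stability. ∎

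## References

[1] J. Chen and A. H. Sayed, "Distributed Pareto optimization via diffusion strategies," arXiv:1208.2503, 2012.

[2] R. Arablouei, K. Doğançay, S. Werner, and Y.-F. Huang, "On the asymptotic bias of the diffusion-based distributed Pareto optimization," arXiv:1511.04428, 2015.

[3] E. G. Larsson and N. Michelusi, "Unified analysis of decentralized gradient descent: A contraction mapping framework," arXiv:2503.14353, 2025.

[4] L. Su and N. H. Vaidya, "Byzantine-resilient multiagent optimization," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[5] C. Fang, Z. Yang, and W. U. Bajwa, "BRIDGE: Byzantine-resilient decentralized gradient descent," *IEEE Trans. Signal Inf. Process. Netw.*, vol. 8, 2022.

[6] K. Pillutla, S. M. Kakade, and Z. Harchaoui, "Robust aggregation for federated learning," *IEEE Trans. Signal Process.*, vol. 70, 2022.

[7] P. Blanchard, E. M. El Mhamdi, R. Guerraoui, and J. Stainer, "Machine learning with adversaries: Byzantine tolerant gradient descent," in *Proc. NeurIPS*, 2017.

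[8] S. Vlaski, C. Schroth, M. Muma, and A. M. Zoubir, "Robust and efficient aggregation for distributed learning," in *Proc. EUSIPCO*, 2022.

[9] K. Kuwaranancharoen and S. Sundaram, "On the geometric convergence of Byzantine-resilient distributed optimization algorithms," arXiv:2305.10810, 2023.

[10] Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot, and G. Rizk, "Robust distributed learning: Tight error bounds and breakdown point under data heterogeneity," in *Proc. NeurIPS*, 2023.

[11] T. Boudou, B. Le Bars, N. Gupta, and A. Bellet, "Tight stability bounds for robust distributed learning: Byzantine failures hurt generalization more than data poisoning," in *Proc. ICML*, 2026, arXiv:2506.18020.

[12] M. G. Crandall and L. Tartar, "Some relations between nonexpansive and order preserving mappings," *Proc. Amer. Math. Soc.*, vol. 78, 1980.

[13] G.-C. Rota and G. Strang, "A note on the joint spectral radius," *Indag. Math.*, vol. 22, 1960.

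[14] E. Behrends, *M-Structure and the Banach–Stone Theorem*, Lecture Notes in Mathematics 736, Springer, 1979.

[15] D. Chazan and W. Miranker, "Chaotic relaxation," *Linear Algebra Appl.*, vol. 2, 1969.

[16] H. Peters, H. van der Stel, and T. Storcken, "Pareto optimality, anonymity, and strategy-proofness in location problems," *Int. J. Game Theory*, vol. 21, 1992.

[17] J. Jia, "Strategyproof aggregation in Euclidean spaces: Rigidity and median optimality," arXiv:2609.19394, 2026.

[18] L. He, S. P. Karimireddy, and M. Jaggi, "Byzantine-robust decentralized learning via ClippedGossip," arXiv:2202.01545, 2022.
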